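\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cay}{\mathcal{C}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}

\title{Optimal convergence rate of the diagonal-valued Cauchy transform under a bounded permutation invariant perturbation}
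\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ and $B$ be independent Hermitian random matrices of size $N$, with $B$ permutation invariant. We compare the diagonal of the resolvent of $A+B$ with that of the free sum of $A$ and $B$ over the diagonal, at any diagonal spectral parameter with imaginary part at least $\eta>0$. If $\|B\|\le L$, the mean square error per entry is at most $C(1+L/\eta)^{30}/(N\eta^2)$, with $C$ an absolute constant. Nothing else is assumed on $A$, and the order $1/N$ is optimal. If the mean spectral distribution of $B$ only has a bounded moment of order $p$, we obtain the rate $N^{-p/(p+30)}$. This improves the two rates proved by Imbert and removes his conditions on traffic moments, on sparsity and on the size of the spectral parameter.
\end{abstract}

\tableofcontents

\section{Introduction}

Free probability describes the spectrum of a sum of two large independent matrices whose eigenvectors are in generic position. Voiculescu \cite{V} showed that invariance of one summand under unitary conjugation leads to asymptotic freeness. For that model the error is well understood: Kargin \cite{K} proved an approximate subordination property for the resolvent, and Bao, Erd\H{o}s and Schnelli \cite{BES1,BES2} reached the optimal scale and rate in the bulk.

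Invariance under conjugation by permutations is a much weaker symmetry, and it does not imply asymptotic freeness. Male \cite{M} described the limit in terms of traffic independence. Au, C\'ebron, Dahlqvist, Gabriel and Male \cite{ACDGM} then proved asymptotic freeness with amalgamation over the diagonal, under a bound on the operator norms or on sums indexed by graphs. Quantitative resolvent estimates are known for particular models, such as random regular graphs \cite{BKY,BHY,HY}, random lifts of a fixed graph \cite{HX}, and deformed Gaussian matrices with a variance profile \cite{BM}. The estimates for graphs are entrywise and reach far smaller scales than ours, but they depend on the structure of those models.

The closest work to this one is that of Imbert \cite{I}, who gave rates for general classes of matrices. Write $\Delta(X)$ for the diagonal part of a matrix $X$ and $G_X(D)=\Delta((D-X)^{-1})$ for $D$ diagonal. Let $a+b$ be the free sum of $A$ and $B$ over the diagonal, formed for each realization of $(A,B)$. The quantity to be estimated is
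\begin{equation}\label{eq:err}
\Err(D):=\E\frac1N\|G_{A+B}(D)-G_{a+b}(D)\|_F^2 .
\end{equation}
Theorem 2.6 of \cite{I} bounds $\Err(zI)$ by a multiple of $(r_0/|z|)^{2cM}$ for $|z|>r_0$. Here $M\to\infty$ and $M\le\log N/\log\log N$, so at fixed $z$ the rate is at best $N^{-\beta/\log\log N}$. Both matrices must satisfy a growth condition on traffic moments of size of order $M$, and a moment condition $\E\frac1N\tr X^{2M}\le C_0^M$. Theorem 2.7 of \cite{I} gives a power of $N$ when both matrices are bounded in norm, have boundedly many nonzero entries per row, and $\Im D>\|A\|+\|B\|$.

We prove in Theorem \ref{thm:A} that if $B$ is permutation invariant, independent of $A$, and $\|B\|\le L$, then
\[
\Err(D)\le\frac{C}{N\eta^2}\Big(1+\frac L\eta\Big)^{30}\qquad\text{whenever }\Im D\ge\eta>0 .
\]
The Hermitian matrix $A$ is arbitrary, and $B$ may be sparse or dense. The estimate holds on the whole upper half-plane, and for fixed $L$ it tends to zero as long as $\eta\gg N^{-1/32}$. The order $1/N$ is attained by two perfect matchings (Proposition \ref{prop:lower}). We do not claim that the exponent $30$ is optimal.

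Theorem \ref{thm:B} treats unbounded $B$. Tightness of its mean spectral distribution suffices for $\Err(D)\to0$ at fixed $\eta$, and a bounded moment of order $p$ gives the rate $N^{-p/(p+30)}$. The moment condition of \cite{I}, imposed on $B$ alone, therefore gives
\[
\Err(zI)=O\big(N^{-M/(M+15)}\big)=O\big(N^{-1+o(1)}\big)
\]
at every fixed $z$ with $\Im z>0$, with no traffic assumption. The rate $N^{-1+o(1)}$ also holds whenever each moment of $B$ is bounded in $N$. An example is the Erd\H{o}s--R\'enyi graph of fixed mean degree, which the hypotheses of \cite{I} exclude.

The proofs in \cite{I} expand the resolvent in moments, which is why the spectral parameter has to be large there. We instead build approximate subordination functions from the resolvent, as is done in \cite{K,BES1}. We estimate their errors by switchings and Ward-type inequalities, two tools familiar from \cite{BKY,BHY,HY,HX}. The main new ingredient is Proposition \ref{prop:var}. It extends Hoeffding's variance bound for permutation sums \cite{H} to summands that depend holomorphically on the rest of the permutation.

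\paragraph{Organization of the paper}
Section 2 defines the free sum and states the results. Section 3 describes the free sum by a fixed point equation and proves that this equation is stable. Section 4 contains the variance inequality. The main theorems are proved in Section 5 and the lower bound in the appendix.

\section{Statement of the main results}

We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector, and $\|\cdot\|_F$ for the Frobenius norm. The empirical spectral distribution of $B$ is $\mu_B$. The notation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$.

\subsection{Background on diagonal-valued free probability}

Let $\D_N$ be the algebra of diagonal matrices, contained in a $C^*$-algebra $\mathcal A$ with a conditional expectation $E:\mathcal A\to\D_N$. For $x=x^*\in\mathcal A$ and $D\in\D_N$ with $\Im D\ge\eta>0$, put $G_x(D)=E((D-x)^{-1})$. Then $\|G_x(D)\|\le1/\eta$. Two self-adjoint elements $a,b$ are \emph{free over $\D_N$} if $E$ vanishes on every product of elements of $\ker E$ taken alternately from the algebras $\D_N\langle a\rangle$ and $\D_N\langle b\rangle$.

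\begin{definition}
A \emph{free sum over the diagonal} of two Hermitian matrices $A,B$ is an element $a+b$, where $a,b$ are self-adjoint, free over $\D_N$, and satisfy $E(P(a))=\Delta(P(A))$ and $E(P(b))=\Delta(P(B))$ for every noncommutative polynomial $P$ with coefficients in $\D_N$.
\end{definition}

These conditions determine the moments of $a+b$, hence $G_{a+b}$ by analytic continuation. So we may replace the construction of \cite[Section 3]{I} by the following standard one, which carries a trace.

Let $\mathcal N$ be the von Neumann algebra of the free group on $u_1,\dots,u_N$, with its canonical trace $\varphi_0$. Set
\[
\mathcal A=M_N(\mathcal N),\quad E(X)=\diag(\varphi_0(X_{ii})),\quad u=\diag(u_1,\dots,u_N),\quad a=A,\quad b=uBu^* .
\]
Since $u$ commutes with $\D_N$, the elements $a$ and $b$ have the required moments. Consider an alternating product of centered elements with at least one factor from $\D_N\langle b\rangle$. Its entries are combinations of nonempty words $u_{i_1}u_{i_2}^{-1}u_{i_3}u_{i_4}^{-1}\cdots$ with distinct consecutive indices. Such words are reduced and have trace zero, so $a$ and $b$ are free over $\D_N$. The state $\varphi=\frac1N\tr\circ E$ is a trace on $\mathcal A$.

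We use the following case of the subordination theorem of Belinschi, Mai and Speicher.

\begin{theorem}[Theorem 2.2 of \cite{BMS}]\label{thm:sub}
For $D\in\D_N$ with $\Im D>0$ there exist $\omega_1,\omega_2\in\D_N$ with $\Im\omega_1\ge\Im D$ and $\Im\omega_2\ge\Im D$ such that
\[
G_{a+b}(D)=G_A(\omega_1)=G_B(\omega_2)=(\omega_1+\omega_2-D)^{-1}.
\]
\end{theorem}

\subsection{Main theorems and outline of the proof}

A random matrix $B$ is \emph{permutation invariant} if $(B_{\sigma(x)\sigma(y)})_{x,y}$ has the law of $B$ for every permutation $\sigma$. Recall the error $\Err(D)$ from \eqref{eq:err}.

\begin{theorem}\label{thm:A}
There is an absolute constant $C$ with the following property. Let $A$ and $B$ be independent Hermitian random matrices of size $N$. Assume that $B$ is permutation invariant and that $\|B\|\le L$ almost surely. Then, for every deterministic $D\in\D_N$ with $\Im D\ge\eta>0$,
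\[
\Err(D)\le\frac{C}{N\eta^2}\Big(1+\frac L\eta\Big)^{30}.
\]
\end{theorem}

The second theorem drops the bound on $\|B\|$, at the cost of a tail term.

\begin{theorem}\label{thm:B}
Let $A$ and $B$ be independent Hermitian random matrices of size $N$, with $B$ permutation invariant. For every deterministic $D\in\D_N$ with $\Im D\ge\eta>0$ and every $L\ge0$,
\begin{equation}\label{eq:tail}
\Err(D)\le\frac{C}{\eta^2}\left[\frac1N\Big(1+\frac L\eta\Big)^{30}+\E\,\mu_B(\R\setminus[-L,L])\right],
\end{equation}
where $C$ is an absolute constant. In particular, if $\E\frac1N\tr|B|^p\le L_0^p$ for some $p,L_0>0$, then
\begin{equation}\label{eq:moment}
\Err(D)\le\frac{2C}{\eta^2}\Big(1+\frac{L_0}\eta\Big)^{30}N^{-p/(p+30)}.
\end{equation}
\end{theorem}

The constant does not depend on $p$, so $p=2M$ may grow with $N$. Since the dependence on $\eta$ is polynomial, Theorem \ref{thm:A} also extends to functions of finite smoothness.

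\begin{corollary}\label{cor:smooth}
Under the assumptions of Theorem \ref{thm:A}, for $f\in C_c^{17}(\R)$,
\[
\E\frac1N\|\Delta(f(A+B))-E(f(a+b))\|_F^2\le\frac{C(f,L)}N .
\]
\end{corollary}

The order $1/N$ cannot be improved at any point of the upper half-plane.

\begin{proposition}\label{prop:lower}
Let $N$ be even. Let $A$ be the adjacency matrix of a fixed perfect matching of $\{1,\dots,N\}$, and $B$ that of a uniformly random one. For $\Im z>0$,
\[
\Err(zI)\ge\frac1{N-1}\left|\frac z{z^2-4}-\frac1{\sqrt{z^2-4}}\right|^2>0 ,
\]
where $\sqrt{z^2-4}\sim z$ at infinity.
\end{proposition}

\begin{remark}
The exponent of $N$ printed in \cite[Theorem 2.7]{I} is $2\log(2C/d)/(1+2\log C)$, where $C$ bounds the norms and the degrees and $d=\min_i|D_{ii}|$. It falls below $-1$ for large $d$. Proposition \ref{prop:lower}, with $C=2$ and $z=14\ii$, shows that the printed bound does not hold in general in that range.
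\end{remark}

The proof of Theorem \ref{thm:A} runs as follows. A Cayley transform turns $A$ and $B$ into two contractions, whose index sets are joined by a uniformly random matching. The free sum corresponds to a solution of a fixed point equation, which is stable in $\ell^2$. Cutting one edge of the matching at a time produces an approximate solution. Its error is a sum over the $N$ edges, and the variance inequality shows that the expected squared norm of this sum is bounded uniformly in $N$.

\section{A fixed point description of the amalgamated free sum}

Everything in this section is deterministic.

\subsection{Contractions joined by a matching}\label{sec:net}

Let $V=V_1\sqcup V_2$ be the union of two copies of $\{1,\dots,N\}$, and let $(e_p)$ be the standard basis of $\C^V$. Fix $k\ge5$, set
\[
\rho=1-1/k,\qquad r=\rho^{-1/2}\in(1,2),
\]
and fix a matrix $U$ indexed by $V$ with $\|U\|\le\rho$. For $\|Q\|\le r$ define
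\[
K(Q)=U(1-QU)^{-1}=(1-UQ)^{-1}U .
\]
Then $\|K(Q)\|\le(1-\sqrt\rho)^{-1}\le2k$, and
\begin{equation}\label{eq:res}
K(Q')-K(Q)=K(Q)(Q'-Q)K(Q')=K(Q')(Q'-Q)K(Q).
\end{equation}
For $S\subset V$, let $Q^S$ be $Q$ with the rows and columns in $S$ set to zero, and write $Q^p=Q^{\{p\}}$. A vector $\gamma\in\C^V$ is viewed as a diagonal matrix when it is an argument of $K$ or a matrix factor. For $\|\gamma\|_\infty\le1$ put
\[
h_p(\gamma)=K(\gamma^p)_{pp}.
\]
Applying \eqref{eq:res} to $\gamma$ and $\gamma^p$ gives, for all $p,q\in V$,
\begin{equation}\label{eq:one}
K(\gamma^p)_{pq}=(1-\gamma_ph_p(\gamma))K(\gamma)_{pq},\qquad K(\gamma^p)_{qp}=(1-\gamma_ph_p(\gamma))K(\gamma)_{qp}.
\end{equation}

\begin{lemma}\label{lem:ward}
If $\|Q\|\le r$ and $p,q\in S$, then $|K(Q^S)_{pq}|\le\rho$. If $\|\gamma\|_\infty\le1$, then
\begin{equation}\label{eq:ward}
\sum_{q\ne p}(1-|\gamma_q|^2)\,|K(\gamma^p)_{pq}|^2\le\rho^2-|h_p(\gamma)|^2 .
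\end{equation}
\end{lemma}

\begin{proof}
The row $w$ of $K(Q^S)$ with index $p\in S$ satisfies $w=(e_p^T+wQ^S)U$. The two terms in the bracket have disjoint supports, so $\|w\|^2\le\rho^2+\rho^2\|wQ^S\|^2$. Since $\rho r\le1$, the last term is at most $\sum_{q\notin S}|w_q|^2$. This gives the first claim. When $Q^S=\gamma^p$, the last term is at most $\sum_{q\ne p}|\gamma_q|^2|w_q|^2$, which gives \eqref{eq:ward}.
\end{proof}

A bijection $\pi:V_1\to V_2$ defines an involution $p\mapsto\bar p$ of $V$ that exchanges $x$ and $\pi(x)$. A bar on an index always has this meaning. Let $Q_\pi$ be the permutation matrix of this involution. The \emph{cavity equation} of $\pi$ is
\begin{equation}\label{eq:cavity}
\zeta_{\bar p}=h_p(\zeta)\quad\text{for all }p\in V,\qquad\|\zeta\|_\infty\le\rho .
\end{equation}
We write $X[p]$ for the $2\times2$ submatrix of $X$ with indices $(p,\bar p)$. For $\|\gamma\|_\infty\le\rho$ we set
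\[
\K_p(\gamma)=\frac1{1-\gamma_p\gamma_{\bar p}}\begin{pmatrix}\gamma_{\bar p}&\gamma_p\gamma_{\bar p}\\ \gamma_p\gamma_{\bar p}&\gamma_p\end{pmatrix}.
\]
We will use the elementary identity
\begin{equation}\label{eq:mob}
\frac{w}{1-cw}-\frac{w'}{1-cw'}=\frac{w-w'}{(1-cw)(1-cw')}.
\end{equation}

\subsection{The Cayley transform}

\begin{proposition}\label{prop:cayley}
Let $A,B_0$ be Hermitian with $\|B_0\|\le L$, and let $D\in\D_N$ with $\Im D\ge\eta>0$. Put $s=L+\eta$ and $k=5s/\eta$. There is a matrix $U$ with $\|U\|\le\rho$ such that the following holds for every $\pi$. With $B=((B_0)_{\pi(x)\pi(y)})_{x,y}$, equation \eqref{eq:cavity} has a solution $\zeta$ for which
\[
|G_{A+B}(D)_{xx}-G_{a+b}(D)_{xx}|\le\frac2s\,\big\|K(Q_\pi)[x]-\K_x(\zeta)\big\|,\qquad x\in V_1 .
\]
\end{proposition}

\begin{proof}
For $\Im X\ge0$, the matrix $\Cay(X)=(\ii s-X)(\ii s+X)^{-1}$ is a contraction, and $1+\Cay(X)=2\ii s(\ii s+X)^{-1}$ is invertible. If also $\Im Y\ge0$, then
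\[
1-\Cay(X)\Cay(Y)=2\ii s(\ii s+X)^{-1}(X+Y)(\ii s+Y)^{-1}.
\]
Hence, if $C_1=\Cay(X)$ and $C_2=\Cay(Y)$ satisfy $\|C_1\|\|C_2\|<1$,
\begin{align}
2\ii s(X+Y)^{-1}&=(1+C_2)(1-C_1C_2)^{-1}(1+C_1)\label{eq:cay1}\\
&=1+C_2+(1+C_2)(1-C_1C_2)^{-1}C_1(1+C_2).\label{eq:cay2}
\end{align}

\emph{The matrix sum.} From now on take $X=D-\ii\eta-A$ and $Y=\ii\eta-B$. Then
\[
\|C_2\|^2\le\max_{|t|\le L}\frac{(s-\eta)^2+t^2}{(s+\eta)^2+t^2}\le1-\frac{4\eta}{5s}\le\rho^4 .
\]
Thus $U=\rho\,C_1\oplus\rho^{-1}\Cay(\ii\eta-B_0)$ has norm at most $\rho$, and it does not depend on $\pi$. If we identify $V_2$ with $V_1$ through $\pi$, then $U=\rho C_1\oplus\rho^{-1}C_2$ and $Q_\pi$ exchanges the two summands.

The right side of \eqref{eq:cay1} is the sum of all alternating words in $C_1,C_2$, including the empty word. The four blocks of $K(Q_\pi)=\sum_{n\ge0}U(Q_\pi U)^n$ collect the nonempty words according to their first and last letters. The two diagonal blocks carry the extra factors $\rho$ and $\rho^{-1}$. With $\theta=(\rho^{-1/2},\rho^{1/2})^T$ we obtain
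\begin{equation}\label{eq:G}
2\ii s\,G_{A+B}(D)_{xx}=1+\theta^TK(Q_\pi)[x]\,\theta .
\end{equation}

\emph{The free sum.} With $\omega_1,\omega_2$ from Theorem \ref{thm:sub}, put $X'=\omega_2-\ii\eta$ and $Y'=\omega_1-D+\ii\eta$. These matrices are diagonal, $\Im X'\ge0$, $\Im Y'\ge\eta$, and
\[
G_{a+b}(D)=\Delta((X+Y')^{-1})=\Delta((Y+X')^{-1})=(X'+Y')^{-1}.
\]
Let $c_1=\Cay(X')$ and $c_2=\Cay(Y')$, so that $\|c_1\|\le1$ and $\|c_2\|<1$. Compare \eqref{eq:cay2} for the pairs $(X,Y')$ and $(X',Y')$, and then for $(Y,X')$ and $(Y',X')$. Since $1+c_1$ and $1+c_2$ are diagonal and invertible,
\begin{equation}\label{eq:subcay}
\Delta\big((1-C_1c_2)^{-1}C_1\big)=\frac{c_1}{1-c_1c_2},\qquad\Delta\big((1-C_2c_1)^{-1}C_2\big)=\frac{c_2}{1-c_1c_2}.
\end{equation}
Define $\zeta_x=\rho^{-1}(c_2)_{xx}$ and $\zeta_{\bar x}=\rho\,(c_1)_{xx}$ for $x\in V_1$.

We first bound $\zeta$. The vector $\zeta'=\zeta\mathbf 1_{V_2}$ has $\|\zeta'\|_\infty\le\rho$. As $U$ is block diagonal, the second identity in \eqref{eq:subcay} reads $K(\zeta')_{pp}=\zeta_{\bar p}/(1-\zeta_p\zeta_{\bar p})$ for $p\in V_2$. By \eqref{eq:one} with $q=p$ and \eqref{eq:mob}, this forces $\zeta_{\bar p}=h_p(\zeta')$. Lemma \ref{lem:ward} now gives $\|\zeta\|_\infty\le\rho$. The two identities in \eqref{eq:subcay} then say that $K(\zeta)_{pp}=\zeta_{\bar p}/(1-\zeta_p\zeta_{\bar p})$ for all $p\in V$, and the same argument yields \eqref{eq:cavity}.

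Finally, \eqref{eq:cay1} for $(X',Y')$ gives
\[
2\ii s\,G_{a+b}(D)_{xx}=\Big(1+\frac{c_1+c_2+2c_1c_2}{1-c_1c_2}\Big)_{xx}=1+\theta^T\K_x(\zeta)\,\theta .
\]
Subtract this from \eqref{eq:G} and use $\|\theta\|^2\le4$.
\end{proof}

\subsection{Stability of the cavity equation}

The next estimate does not require $\gamma$ to be close to $\zeta$ in advance. It uses a contraction in a hyperbolic quantity, an idea used for resolvent recursions on trees in \cite{FHS}. Weights built from the exact solution turn this contraction into an $\ell^2$ estimate.

\begin{proposition}\label{prop:stab}
Let $\zeta$ solve \eqref{eq:cavity} and let $\|\gamma\|_\infty\le\rho$. Then
\[
\sum_p|\gamma_p-\zeta_p|^2\lesssim k^7\sum_p|\gamma_{\bar p}-h_p(\gamma)|^2 .
\]
\end{proposition}

\begin{proof}
Define $\gamma'$ by $\gamma'_{\bar p}=h_p(\gamma)$, so that $\|\gamma'\|_\infty\le\rho$. For $\|w\|_\infty\le\rho$ put
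\[
\psi(w)_q=\frac{w_q-\zeta_q}{(1-|w_q|^2)^{1/2}},\qquad d_q=d_{\bar q}=1-\zeta_q\zeta_{\bar q},\qquad m_q=\frac{1-|\zeta_{\bar q}|^2}{|d_q|^2}.
\]
Since $1-|\zeta_{\bar q}|\le|d_q|\le2$, we have $1/(4k)\le m_q\le2k$. Write $\|w\|_m^2=\sum_qm_q|w_q|^2$.

By \eqref{eq:res} and \eqref{eq:one},
\[
\gamma'_{\bar p}-\zeta_{\bar p}=h_p(\gamma)-h_p(\zeta)=d_p\sum_{q\ne p}K(\gamma^p)_{pq}(\gamma_q-\zeta_q)K(\zeta)_{qp}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:ward} give
\begin{equation}\label{eq:contr}
|\psi(\gamma')_{\bar p}|^2\le|d_p|^2\sum_{q\ne p}|K(\zeta)_{qp}|^2\,|\psi(\gamma)_q|^2 .
\end{equation}
On the other hand, \eqref{eq:one} and \eqref{eq:ward} applied to $\zeta$ give, for each $q$,
\[
\sum_{p\ne q}m_{\bar p}|d_p|^2|K(\zeta)_{qp}|^2=\frac1{|d_q|^2}\sum_{p\ne q}(1-|\zeta_p|^2)|K(\zeta^q)_{qp}|^2\le\frac{\rho^2-|\zeta_{\bar q}|^2}{|d_q|^2}\le\rho^2m_q .
\]
Multiplying \eqref{eq:contr} by $m_{\bar p}$ and summing over $p$ yields $\|\psi(\gamma')\|_m\le\rho\|\psi(\gamma)\|_m$. By the triangle inequality, $\|\psi(\gamma)\|_m\le k\|\psi(\gamma)-\psi(\gamma')\|_m$. Each coordinate of $\psi$ is $3k^{3/2}$-Lipschitz on the disc of radius $\rho$. Therefore
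\[
\sum_p|\gamma_p-\zeta_p|^2\le4k\|\psi(\gamma)\|_m^2\le4k\cdot k^2\cdot2k\cdot9k^3\sum_p|\gamma_p-\gamma'_p|^2.\qedhere
\]
\end{proof}

\section{Switchings and a variance inequality}

\subsection{Weighted matchings}

For a bijection $\pi:V_1\to V_2$ and $\lambda\in\C^{V_1}$ with $\|\lambda\|_\infty\le r$, let
\[
Q(\pi,\lambda)=\sum_{x\in V_1}\lambda_x\big(e_xe_{\pi(x)}^T+e_{\pi(x)}e_x^T\big).
\]
Let $\Q$ be the set of these matrices. They have norm at most $r$. For $S\subset V_1$, the matrix $Q_\pi^S$ corresponds to $\lambda=\mathbf 1_{V_1\setminus S}$, that is, to cutting the edges at $S$.

\begin{definition}
A function $F$ from $\Q$ to a finite-dimensional Hilbert space is \emph{analytic} if, for every $\pi$, the map $\lambda\mapsto F(Q(\pi,\lambda))$ is continuous on the closed polydisc of radius $r$ and holomorphic in its interior.
\end{definition}

Such a function sees $(\pi,\lambda)$ only through the matrix $Q(\pi,\lambda)$. This matters because switching two cut edges does not change that matrix:
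\begin{equation}\label{eq:switch}
Q^S_{\pi\circ(x\,y)}=Q^S_\pi\qquad\text{if }x,y\in S\subset V_1 .
\end{equation}

Let $\nu$ be the harmonic measure of the circle $|w|=r$ seen from the point $1$. By Poisson's formula, the uniform probability measure on this circle is $\chi\,d\nu$, where
\[
0<\chi(w)=\frac{|w-1|^2}{r^2-1}\le\sigma:=\frac{r+1}{r-1}\le4k .
\]
Let $\E_\lambda$ denote expectation over independent $\lambda_x$ of law $\nu$. Put $\chi_x=\chi(\lambda_x)$ and $\chi_S=\prod_{x\in S}\chi_x$. The measure $\nu$ reproduces the value of a holomorphic function at $1$, and $\chi\,d\nu$ reproduces its value at $0$. Hence, for $F$ analytic,
\begin{equation}\label{eq:poisson}
F(Q_\pi^S)=\E_\lambda\big[\chi_S\,F(Q(\pi,\lambda))\big],\qquad S\subset V_1 .
\end{equation}

\begin{lemma}\label{lem:bessel}
For $F$ analytic, any $\pi$, any $S\subset V_1$ and any integer $m\ge0$,
\[
\sum_{\substack{T\subset V_1\setminus S\\|T|=m}}\Big\|\sum_{T'\subset T}(-1)^{|T'|}F(Q_\pi^{S\cup T'})\Big\|^2\le\sigma^{|S|+m}\,\E_\lambda\|F(Q(\pi,\lambda))\|^2 .
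\]
\end{lemma}

\begin{proof}
By \eqref{eq:poisson}, the inner sum equals $\E_\lambda[g_TF(Q(\pi,\lambda))]$ with $g_T=\chi_S\prod_{x\in T}(1-\chi_x)$. We have $\E_\lambda\chi_x=1$ and $\E_\lambda\chi_x^2\le\sigma$. So the $g_T$ are pairwise orthogonal and $\E_\lambda g_T^2\le\sigma^{|S|+m}$. The claim is Bessel's inequality.
\end{proof}

\subsection{The variance inequality}

For constant functions $\Phi_{xj}$, the next proposition follows from Hoeffding's variance formula \cite{H}. Our bound on $\Theta_2$ below is a permutation version of the usual $L^2$ estimate for a divergence, which also underlies fluctuation averaging in local laws \cite{EKYY}.

\begin{proposition}\label{prop:var}
Let $N\ge4$. Let $\Phi_{xj}$, for $x\in V_1$ and $j\in V_2$, be analytic functions with values in the same Hilbert space. Assume that, for all $Q\in\Q$ and all $\xi\in\C^V$ with $\|\xi\|_\infty\le1$,
\begin{equation}\label{eq:hyp}
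\sum_{x,j}\|\Phi_{xj}(Q)\|^2\le\Lambda^2N,\qquad\Big\|\sum_{x,j}\xi_x\xi_j\Phi_{xj}(Q)\Big\|\le\Lambda N .
\end{equation}
Then, for $\pi$ uniformly distributed,
\[
\E\Big\|\sum_{x\in V_1}\Phi_{x,\pi(x)}(Q_\pi^x)\Big\|^2\lesssim k^4\Lambda^2 .
\]
\end{proposition}

\begin{proof}
The letters $x,y,v,w$ denote elements of $V_1$. Put
\[
\phi_{xy}^S(\pi)=\Phi_{x,\pi(y)}(Q_\pi^S),\qquad W_{xy}(\pi)=\E_\lambda\|\Phi_{x,\pi(y)}(Q(\pi,\lambda))\|^2,
\]
and write the set $S$ as a list of its elements. By \eqref{eq:hyp}, $\sum_{x,y}W_{xy}\le\Lambda^2N$ for every $\pi$. By \eqref{eq:switch}, the measure preserving map $\pi\mapsto\pi\circ(x\,y)$ exchanges $\phi^S_{xx}$ and $\phi^S_{xy}$ whenever $x,y\in S$.

The sum to be estimated is $\sum_x\phi^x_{xx}=(\Theta_1+\Theta_2+\Theta_3)/(N-1)$, where
\[
\Theta_1=\sum_{x\ne y}(\phi^x_{xx}-\phi^{xy}_{xx}),\qquad\Theta_2=\sum_{x\ne y}(\phi^{xy}_{xx}-\phi^{xy}_{xy}),\qquad\Theta_3=\sum_{x\ne y}\phi^{xy}_{xy}.
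\]
It suffices to show that $\E\|\Theta_i\|^2\lesssim\sigma^4\Lambda^2N^2$ for $i=1,2,3$.

\emph{The term $\Theta_1$.} For $v\notin\{x,y\}$,
\[
\phi^x_{xx}-\phi^{xy}_{xx}=\big(\phi^{xv}_{xx}-\phi^{xvy}_{xx}\big)+\big(\phi^x_{xx}-\phi^{xy}_{xx}-\phi^{xv}_{xx}+\phi^{xvy}_{xx}\big).
\]
The first bracket has the same law as $\phi^{xv}_{xv}-\phi^{xvy}_{xv}$. By Lemma \ref{lem:bessel} with $m=1$, the squared norms of the latter, summed over $y$, are at most $\sigma^3W_{xv}$. By the same lemma with $m=2$, the squared norms of the second bracket, summed over $y$ and $v$, are at most $2\sigma^3W_{xx}$. Averaging over the $N-2$ choices of $v$ gives
\[
\sum_{x\ne y}\E\|\phi^x_{xx}-\phi^{xy}_{xx}\|^2\le\frac{4\sigma^3}{N-2}\,\E\sum_{x,v}W_{xv}\le8\sigma^3\Lambda^2 .
\]
By the Cauchy--Schwarz inequality, $\E\|\Theta_1\|^2\le8\sigma^3\Lambda^2N^2$.

\emph{The term $\Theta_2$.} For an ordered pair $e=(x,y)$ with $x\ne y$, put $Y_e=\phi^{xy}_{xy}$ and $\nabla_eF(\pi)=F(\pi\circ(x\,y))-F(\pi)$. The operator $\nabla_e$ is self-adjoint on $L^2$ and has norm at most $2$. We have $\Theta_2=\sum_e\nabla_eY_e$, so
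\[
\E\|\Theta_2\|^2=\sum_{e,e'}\E\langle\nabla_eY_e,\nabla_{e'}Y_{e'}\rangle .
\]
Each $e$ meets at most $4N$ pairs $e'$. Also $\|Y_e\|^2\le\sigma^2W_{xy}$, by Lemma \ref{lem:bessel} with $m=0$. So the pairs that meet contribute at most $16N\sum_e\E\|Y_e\|^2\le16\sigma^2\Lambda^2N^2$.

If $e$ and $e'=(v,w)$ are disjoint, then $\nabla_e$ and $\nabla_{e'}$ commute, and
\[
|\E\langle\nabla_eY_e,\nabla_{e'}Y_{e'}\rangle|=|\E\langle\nabla_{e'}Y_e,\nabla_eY_{e'}\rangle|\le\tfrac12\E\|\nabla_{e'}Y_e\|^2+\tfrac12\E\|\nabla_eY_{e'}\|^2 .
\]
By \eqref{eq:switch}, $\nabla_{e'}\phi^{xyvw}_{xy}=0$. Therefore
\[
\E\|\nabla_{e'}Y_e\|^2\le8\E\|\phi^{xy}_{xy}-\phi^{xyv}_{xy}\|^2+8\E\|\phi^{xyv}_{xy}-\phi^{xyvw}_{xy}\|^2 .
\]
By Lemma \ref{lem:bessel} with $m=1$, the sum of the right side over $v,w$ is at most $16\sigma^4N\,\E W_{xy}$. So the disjoint pairs contribute at most $16\sigma^4\Lambda^2N^2$.

\emph{The term $\Theta_3$.} By \eqref{eq:poisson},
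\[
\Theta_3=\E_\lambda\sum_{x\ne y}\chi_x\chi_y\Phi_{x,\pi(y)}(Q(\pi,\lambda)).
\]
The sum over all pairs $(x,y)$ has norm at most $\sigma^2\Lambda N$, by the second condition in \eqref{eq:hyp} with $\xi_x=\xi_{\bar x}=\chi_x/\sigma$. The sum of the $N$ terms with $x=y$ obeys the same bound, by the first condition and the Cauchy--Schwarz inequality. Hence $\|\Theta_3\|\le2\sigma^2\Lambda N$.
\end{proof}

\section{Proofs of the main theorems}

\subsection{Preliminary estimates}

We remain in the setting of Section \ref{sec:net}, with $N\ge4$. For $Q\in\Q$ define
\[
\gamma_p(Q)=\sum_{q\in V}Q_{pq}^2\,K(Q^q)_{qq},\qquad R(Q)=K(\gamma(Q)).
\]
The sum has at most one nonzero term. By Lemma \ref{lem:ward}, $\|\gamma(Q)\|_\infty\le r^2\rho=1$ and $\|\gamma(Q_\pi)\|_\infty\le\rho$. The vector $\gamma(Q_\pi)$ will be our approximate solution of \eqref{eq:cavity}.

Proposition \ref{prop:var} concerns summands evaluated after an edge has been cut, whereas we will need $R(Q_\pi)$ itself. We therefore let the summand put the edge back. For $x\in V_1$ and $j\in V_2$, set
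\[
Q^{[xj]}=Q^{\{x,j\}}+e_xe_j^T+e_je_x^T\in\Q .
\]
The maps $Q\mapsto K(Q)$ and $Q\mapsto R(Q^{[xj]})$ are analytic, and $(Q_\pi^x)^{[x\,\pi(x)]}=Q_\pi$.

\begin{lemma}\label{lem:infl}
For every $Q\in\Q$ there is a symmetric function $\kappa:V\times V\to[0,\infty)$, with $\kappa(p,p)\ge1$ and $\sum_q\kappa(p,q)\lesssim k^2$ for all $p$, such that
\[
|\gamma_l(Q^{[xj]})-\gamma_l(Q)|\lesssim k\big(\kappa(l,x)+\kappa(l,j)\big)\qquad(l\in V,\ x\in V_1,\ j\in V_2).
\]
\end{lemma}

\begin{proof}
Write $Q=Q(\pi,\lambda)$ and $K=K(Q)$, and set
\[
\kappa(p,q)=\sum_{p'\in\{p,\bar p\}}\ \sum_{q'\in\{q,\bar q\}}\big(\mathbf 1_{p'=q'}+|K_{p'q'}|^2+|K_{q'p'}|^2\big).
\]
The bound on the row sums follows from $\|K\|\le2k$. Let $S=\{x,\bar x,j,\bar j\}$. If $l\in S$, the claim holds because its left side is at most $2$.

Let $l\notin S$. The matrix $H=Q^{[xj]}-Q$ is supported on $S\times S$, and $\|H\|\le4$. Put $K'=K(Q^{\bar l})$ and $K''=K(Q^{\bar l}+H)$. Using \eqref{eq:res} twice,
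\[
\gamma_l(Q^{[xj]})-\gamma_l(Q)=Q_{l\bar l}^2\,(K''-K')_{\bar l\bar l}=Q_{l\bar l}^2\,\big(K'(H+HK''H)K'\big)_{\bar l\bar l}.
\]
Its modulus is therefore $\lesssim k\sum_{q\in S}(|K'_{\bar lq}|^2+|K'_{q\bar l}|^2)$. Again by \eqref{eq:res},
\[
K'_{\bar lq}=K_{\bar lq}-Q_{l\bar l}\big(K'_{\bar ll}K_{\bar lq}+K'_{\bar l\bar l}K_{lq}\big).
\]
Since $Q^{\bar l}=Q^{\{l,\bar l\}}$, Lemma \ref{lem:ward} bounds the entries of $K'[l]$ by $1$. Thus $|K'_{\bar lq}|\lesssim|K_{\bar lq}|+|K_{lq}|$. In the same way $|K'_{q\bar l}|\lesssim|K_{q\bar l}|+|K_{ql}|$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:phi}
The functions $\Phi_{xj}(Q)=\big(R(Q^{[xj]})_{px}\,K(Q)_{jp}\big)_{p\in V}\in\C^V$ satisfy \eqref{eq:hyp} with $\Lambda^2\lesssim k^{17}$.
\end{lemma}

\begin{proof}
Fix $Q$ and write $K,R,\gamma$ for the values at $Q$. Write $R^{xj}=R(Q^{[xj]})$. Given $x$ and $j$, split
\[
\gamma(Q^{[xj]})-\gamma=\alpha+\beta,
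\]
where $\alpha$ keeps the coordinates $l$ with $\kappa(l,x)\ge\kappa(l,j)$ and $\beta$ keeps the others. Each coordinate of $\gamma+\alpha$ is a coordinate of $\gamma$ or of $\gamma(Q^{[xj]})$, so $\|\gamma+\alpha\|_\infty\le1$. By Lemma \ref{lem:infl},
\[
|\alpha_l|\lesssim k\,\kappa(l,x),\qquad|\beta_l|^2\le2|\beta_l|\lesssim k\,\kappa(l,j).
\]
Apply \eqref{eq:res} first to the perturbation $\alpha$ and then to $\beta$. This gives
\[
R^{xj}e_x=Rc^{xj}+d^{xj},\qquad c^{xj}=e_x+\alpha K(\gamma+\alpha)e_x,\qquad d^{xj}=R^{xj}\beta Rc^{xj}.
\]
We have $|c^{xj}_l|\lesssim k^2\kappa(l,x)$, a bound that does not depend on $j$. By the Cauchy--Schwarz inequality,
\[
|(Rc^{xj})_p|^2\lesssim\kappa'(p,x):=k^6\sum_l|R_{pl}|^2\kappa(l,x),\qquad\sum_x\kappa'(p,x)\lesssim k^{10}.
\]
It follows that
\[
\sum_{x,j}\|d^{xj}\|^2\lesssim k^3\sum_p\sum_{x,j}\kappa(p,j)\kappa'(p,x)\lesssim k^{15}N .
\]

We now check \eqref{eq:hyp}, using $\sum_j|K_{jp}|^2\le4k^2$. For the first condition,
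\[
\sum_{x,j,p}|R^{xj}_{px}|^2|K_{jp}|^2\lesssim k^2\sum_{p,x}\kappa'(p,x)+k^2\sum_{x,j}\|d^{xj}\|^2\lesssim k^{17}N .
\]
For the second, note that every coordinate of $\sum_x\xi_xc^{xj}$ has modulus $\lesssim k^4$. The Cauchy--Schwarz inequality in $j$ gives
\begin{align*}
\sum_p\Big|\sum_j\xi_jK_{jp}\sum_x\xi_xR^{xj}_{px}\Big|^2&\lesssim k^2\sum_j\Big\|\sum_x\xi_xR^{xj}e_x\Big\|^2\\
&\lesssim k^2\sum_j\Big(k^2\Big\|\sum_x\xi_xc^{xj}\Big\|^2+N\sum_x\|d^{xj}\|^2\Big)\lesssim k^{17}N^2.\qedhere
\end{align*}
\end{proof}

Define a matrix $Z=Z(\pi)$ by
\[
Z_{qp}=K(Q_\pi^q)_{\bar qp}.
\]
The diagonal entry $Z_{pp}$ measures the interaction that remains between $p$ and $\bar p$ once their edge is cut. It plays the role of the edge defects of \cite{HX}.

\begin{corollary}\label{cor:Z}
For $\pi$ uniformly distributed,
\[
\E\|\Delta(Z)\|_F^2\lesssim k^6,\qquad\E\|\Delta(R(Q_\pi)Z)\|_F^2\lesssim k^{21}.
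\]
\end{corollary}

\begin{proof}
The functions $\Phi_{xj}(Q)=K(Q)_{jx}\,e_x$ satisfy \eqref{eq:hyp} with $\Lambda=2k$. For them, the sum in Proposition \ref{prop:var} is the vector $(Z_{xx})_{x\in V_1}$. For the functions of Lemma \ref{lem:phi}, that sum is the vector $(\sum_{x\in V_1}R(Q_\pi)_{px}Z_{xp})_{p\in V}$. This gives the required bounds for the contributions of $V_1$. The definitions of $\Q$, $K$, $R$ and $Z$ are symmetric in $V_1$ and $V_2$, and $\pi^{-1}$ is uniform. So the contributions of $V_2$ obey the same bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:A}}

Since $\Err(D)\le4/\eta^2$, we may assume $N\ge4$. By independence and permutation invariance, conjugating $B$ by an independent uniform permutation $\pi$ does not change the law of $(A,B)$. We condition on the two original matrices. This puts us in the setting of Proposition \ref{prop:cayley}, with $U$ fixed, $\pi$ uniform and $k=5(1+L/\eta)$. Write $K$, $\gamma$ and $R$ for the values at $Q_\pi$. As $Q_\pi^p=Q_\pi^{\bar p}$, we have
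\begin{equation}\label{eq:block}
K(Q_\pi^p)[p]=\begin{pmatrix}\gamma_{\bar p}&Z_{\bar p\bar p}\\Z_{pp}&\gamma_p\end{pmatrix},\qquad K=K(Q_\pi^p)+K(Q_\pi^p)\big(e_pe_{\bar p}^T+e_{\bar p}e_p^T\big)K .
\end{equation}

\emph{Step 1: $K[p]$ is close to $\K_p(\gamma)$.} Let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $T=K(Q^p_\pi)[p]$ and $T_0=\diag(\gamma_{\bar p},\gamma_p)$. By \eqref{eq:block}, $K[p]=T+TJK[p]$, while $\K_p(\gamma)=(1-T_0J)^{-1}T_0$. Hence
\[
K[p]-\K_p(\gamma)=(1-T_0J)^{-1}(T-T_0)(1+JK[p]).
\]
The norm of the right side is $\lesssim k^2(|Z_{pp}|+|Z_{\bar p\bar p}|)$. By Corollary \ref{cor:Z},
\begin{equation}\label{eq:step1}
\E\sum_p\|K[p]-\K_p(\gamma)\|^2\lesssim k^{10}.
\end{equation}

\emph{Step 2: the diagonals of $K$ and $R$ are close.} The entry $(\bar p,q)$ of the second identity in \eqref{eq:block} reads
\[
K_{\bar pq}-\gamma_pK_{pq}=Z_{pq}+Z_{pp}K_{\bar pq}.
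\]
In matrix form, $(Q_\pi-\gamma)K=Z+\Delta(Z)Q_\pi K$. By \eqref{eq:res},
\[
K-R=R(Q_\pi-\gamma)K=RZ+R\,\Delta(Z)\,Q_\pi K .
\]
The last term has Frobenius norm at most $4k^2\|\Delta(Z)\|_F$. By Corollary \ref{cor:Z},
\begin{equation}\label{eq:step2}
\E\sum_p|K_{pp}-R_{pp}|^2\lesssim k^{21}.
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eq:one}, $R_{pp}=h_p(\gamma)/(1-\gamma_ph_p(\gamma))$. So \eqref{eq:mob} gives
\[
|h_p(\gamma)-\gamma_{\bar p}|\le4\Big|R_{pp}-\frac{\gamma_{\bar p}}{1-\gamma_p\gamma_{\bar p}}\Big|\le4|R_{pp}-K_{pp}|+4\|K[p]-\K_p(\gamma)\| .
\]
Let $\zeta$ be the solution given by Proposition \ref{prop:cayley}. From \eqref{eq:step1}, \eqref{eq:step2} and Proposition \ref{prop:stab},
\[
\E\sum_p|\gamma_p-\zeta_p|^2\lesssim k^{28}.
\]
The denominator in $\K_p$ has modulus at least $1/k$, so
\[
\|\K_p(\gamma)-\K_p(\zeta)\|\lesssim k^2\big(|\gamma_p-\zeta_p|+|\gamma_{\bar p}-\zeta_{\bar p}|\big).
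\]
Together with \eqref{eq:step1}, this yields $\E\sum_p\|K[p]-\K_p(\zeta)\|^2\lesssim k^{32}$. Since $s=k\eta/5$, Proposition \ref{prop:cayley} gives
\[
\E\|G_{A+B}(D)-G_{a+b}(D)\|_F^2\lesssim\frac{k^{32}}{s^2}\lesssim\frac1{\eta^2}\Big(1+\frac L\eta\Big)^{30}.
\]
Dividing by $N$ and removing the conditioning proves the theorem.\qed

\subsection{Proofs of Theorem \ref{thm:B} and Corollary \ref{cor:smooth}}

\begin{proof}[Proof of Theorem \ref{thm:B}]
The matrix $B'=B\,\mathbf 1_{[-L,L]}(B)$ is permutation invariant, independent of $A$, and has norm at most $L$. Put $b'=uB'u^*$ and $\delta=\mu_B(\R\setminus[-L,L])$. Then $B-B'$ has rank $N\delta$, and the support projection of $b-b'$ has trace $\delta$ in $(\mathcal A,\varphi)$.

The operator
\[
T=(D-a-b)^{-1}-(D-a-b')^{-1}=(D-a-b)^{-1}(b-b')(D-a-b')^{-1}
\]
has norm at most $2/\eta$. Its range projection is equivalent to the support of $b-b'$, so it has trace $\delta$. Therefore
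\[
\frac1N\|G_{a+b}(D)-G_{a+b'}(D)\|_F^2=\frac1N\|E(T)\|_F^2\le\varphi(TT^*)\le\frac{4\delta}{\eta^2}.
\]
The same argument in $M_N(\C)$ gives $\frac1N\|G_{A+B}(D)-G_{A+B'}(D)\|_F^2\le4\delta/\eta^2$. Theorem \ref{thm:A} for $(A,B')$ and the triangle inequality now give \eqref{eq:tail}.

For \eqref{eq:moment}, take $L=L_0N^{1/(p+30)}$. The first term in the bracket of \eqref{eq:tail} is at most $(1+L_0/\eta)^{30}N^{-p/(p+30)}$. By Markov's inequality, the second is at most $N^{-p/(p+30)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
Let $\vartheta$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$. Set $\tilde f(x+\ii y)=\vartheta(y)\sum_{m=0}^{16}f^{(m)}(x)(\ii y)^m/m!$. This function has compact support and $|\bar\partial\tilde f(z)|\le C(f)|\Im z|^{16}$. The Helffer--Sj\"ostrand formula \cite{Da} states that, for self-adjoint $H$,
\[
f(H)=\frac1\pi\int_\C\bar\partial\tilde f(z)\,(H-z)^{-1}\,dx\,dy .
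\]
By Theorem \ref{thm:A}, and by taking adjoints when $\Im z<0$, we have $\Err(zI)^{1/2}\le C(L)|\Im z|^{-16}N^{-1/2}$ for $0<|\Im z|\le1$. Apply the formula to $A+B$ and to $a+b$, and use Minkowski's integral inequality.
\end{proof}

\appendix
\section{A lower bound}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Here $a^2=b^2=1$ and $E(a)=E(b)=0$. By freeness, $E$ vanishes on every nonempty alternating word in $a$ and $b$. Thus $E((a+b)^n)$ counts closed walks of length $n$ in the Cayley graph of the infinite dihedral group, which is the line $\mathbb Z$. It follows that $G_{a+b}(zI)=(z^2-4)^{-1/2}I$ for every realization of $B$.

A given index $x$ has the same partner in both matchings with probability $1/(N-1)$. On this event $x$ belongs to a block $\left(\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\right)$ of $A+B$, so $G_{A+B}(zI)_{xx}=z/(z^2-4)$. Averaging over $x$ gives the stated bound. It is positive because $z^2\ne z^2-4$.
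\end{proof}

\end{document}
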